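# 1-bit Matrix Completion: a Short Proof of the PAC-Bayesian Bound for the Variational Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottet and Alquier gave a bound on the prediction risk of a variational estimator for 1-bit matrix completion. We derive it from one exponential moment of the binomial distribution and a column-by-column comparison. Neither the margin assumption nor Bernstein's inequality is needed. For the Gamma prior, the whole proof takes about a page.

For the inverse-Gamma prior, the same page gives the bound with a constant that depends on the number of columns in the factorization. The original argument has a gap in this case and does not remove that dependence. We remove it by a separate coding argument, so the theorem is proved for both priors.

## 1 Introduction

A recommendation system often records only whether a user liked an item, and only for a few pairs of users and items. Predicting the missing answers is the 1-bit matrix completion problem. Papers [3, 6] treat it as the estimation of a real matrix observed through a known link function.

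Cottet and Alquier [5] treat it as a classification problem. They combine the hinge loss with a low-rank prior and minimize a variational criterion. Their main result, Theorem 2 of [5], bounds the resulting risk by a multiple of the Bayes risk plus a term proportional to the rank of the Bayes matrix. (Our numbering and comments refer to the arXiv version of April 2016.) Their proof follows the scheme of [2]. It uses Bernstein's inequality under a margin assumption, a separate deviation lemma for the Bayes classifier, and a three-case computation for the prior.

Later works bound the excess risk in related settings. Paper [1] does so for a nuclear-norm estimator. Paper [8] does so in expectation for a variational approximation, under additional assumptions on the loss.

The starting point of this note is that a bound by a *multiple* of the Bayes risk requires no control of the variance of the excess loss. Catoni's inequality for losses with values in $\{0,1\}$ [4], whose short proof we recall, is then the only deviation bound needed for the sample. The prior is handled by conditioning it on a short interval. This device comes from [5], and we reduce it to one formula.

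For the inverse-Gamma prior, the proof of Lemma 1 in [5] discards a term $Kn\beta/\lambda$ that does not tend to zero. That lemma is in fact false for this prior. We show that the theorem is nevertheless true. The repair combines margins with random perturbations, as in [7], and uses description lengths, as in Occam bounds [9]. Its separate treatment of frequently observed rows and columns is in the spirit of [10].

Section 2 defines the estimator. Section 3 states the results and Section 4 discusses them. All proofs are in Section 5: the short proof occupies Subsections 5.1 and 5.2, and the repair is in Subsection 5.3.

## 2 Notations

Rows and columns are indexed by disjoint sets $I_1$ and $I_2$, of sizes $m_1$ and $m_2$. Put $I=I_1\cup I_2$ and $m=m_1+m_2$. We write $\mathcal K$ for the Kullback–Leibler divergence and $|\cdot|$ for the Euclidean norm.

### 2.1 The classification problem

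The sample consists of $n$ independent copies of a pair $(X,Y)\sim\mathbf P$, where $X=(i,j)\in I_1\times I_2$ and $Y\in\{-1,1\}$. Let $P_n$ denote the average over the sample. The risk and the empirical hinge risk of a matrix $M$ are
$$R(M)=\mathbf P(YM_X<0),\qquad r_n^h(M)=P_n(1-YM_X)_+ .$$

The Bayes matrix has entries $M^B_x=\operatorname{sign}\mathbf E[Y|X=x]\in\{-1,1\}$, with ties broken arbitrarily. Put
$$\overline R=R(M^B),\qquad \overline r_n=P_n\mathbf 1(YM^B_X<0),\qquad r=\operatorname{rank}(M^B).$$
Then $r_n^h(M^B)=2\overline r_n$. Let $\ell=\ell(M^B)$ be the least number such that $M^B$ has a factorization into two matrices with $r$ columns and entries in $[-\ell,\ell]$. Note that $r\ell^2\ge1$.

### 2.2 The prior

Fix $K\ge r$. We stack the two factors into one matrix $\Theta\in\mathbb R^{I\times K}$, so that $M_{ij}=\sum_k\Theta_{ik}\Theta_{jk}$. Under the prior, the columns of $\Theta$ are independent. Each is generated by drawing $\gamma\sim\pi^\gamma$, then $m$ independent $\mathcal N(0,\gamma)$ coordinates.

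The law $\pi^\gamma$ is either Gamma, with density proportional to $\gamma^{\alpha-1}e^{-\beta\gamma}$, or inverse-Gamma, with density proportional to $\gamma^{-\alpha-1}e^{-\beta/\gamma}$.

### 2.3 The variational approximation

Let $\lambda=tn$ with $t\in(0,1]$. A *column law* $\nu=(a,v,\mu)$ is the product of Gaussian laws $\mathcal N(a_i,v_i)$, $i\in I$, and of a law $\mu$ for $\gamma$. Let $u_i=\sqrt{2v_i/\pi}$ be the mean absolute deviation of coordinate $i$. The penalty of $\nu$ is
$$
\begin{aligned}
J(\nu)={}&\lambda P_n\big[u_iu_j+|a_i|u_j+|a_j|u_i\big]\\
&+\frac12\sum_{i\in I}\mathbb E_\mu\Big[\frac{a_i^2+v_i}{\gamma}+\log\frac{\gamma}{v_i}-1\Big]+\mathcal K(\mu,\pi^\gamma).
\end{aligned}\tag{1}
$$
The second line is the divergence of $\nu$ from the prior of one column. In particular $J\ge0$.

Let $\mathcal F$ be the family of products $\rho=\rho_1\otimes\dots\otimes\rho_K$ of column laws. We write $a_{ik},v_{ik},u_{ik}$ for the parameters of $\rho_k$, and $M^0_{ij}=\sum_ka_{ik}a_{jk}$. The estimator $\widetilde\rho_\lambda$ of [5] is a minimizer over $\mathcal F$ of
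$$AVB(\rho)=r_n^h(M^0)+\frac1\lambda\sum_{k=1}^KJ(\rho_k).$$

## 3 PAC analysis of the estimator

### 3.1 Empirical bound

**Proposition 1.** *Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every $\rho\in\mathcal F$ satisfies*
$$(1-e^{-t})\int R\,d\rho\le t\,AVB(\rho)+\frac{\log(1/\epsilon)}n .$$

### 3.2 Theoretical bound

The main result holds for every distribution $\mathbf P$ and every $K\ge r$.

**Theorem 1.** *Let $\pi^\gamma$ be Gamma or inverse-Gamma, and let $\epsilon\in(0,1)$. With probability at least $1-2\epsilon$,*
$$\int R\,d\widetilde\rho_\lambda\le2(1+3t)\overline R+\mathcal C\,\frac{rm(\log n+\ell^2)+K\log n+\log(1/\epsilon)}n,$$
*where $\mathcal C$ depends only on $t$ and $\pi^\gamma$.*

The margin assumption with constant $C>0$ requires that, for all $M$,
$$\mathbf E\big[(\mathbf 1_{YM_X\le0}-\mathbf 1_{YM^B_X\le0})^2\big]\le C\,[R(M)-\overline R].$$

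**Corollary 1** (Theorem 2 of [5]). *Suppose that the margin assumption holds and that $r\le K\le rm$. Take $\lambda=sn/C$ with $s\in(0,1)$. For either prior, with probability at least $1-2\epsilon$,*
$$\int R\,d\widetilde\rho_\lambda\le2(1+3s)\overline R+\mathcal C_{C,s,\pi^\gamma}\,\frac{r(m_1+m_2)(\log n+\ell^2)+\log(1/\epsilon)}n .$$

**Remark 1.** The range of $K$ is left implicit in [5], where terms of order $K\log n$ are absorbed into the main term. The range above contains every choice from $r$ to $m_1+m_2$. Some restriction is necessary: for either prior, no constant makes Corollary 1 true for all $K$.

**Remark 2.** Lemma 1 of [5] asserts that, for every sample, a suitable $\rho$ has $\sum_kJ(\rho_k)=O(rm(\log n+\ell^2))$. For the inverse-Gamma prior this fails, even when $K=m_1=m_2$.

## 4 Discussion

The margin assumption serves only to ensure that $s/C\le s$. The fast rate comes from the fact that the bound is multiplicative in $\overline R$.

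The two priors differ in the price $J^*=\inf_\nu J(\nu)$ of an unused column. For the Gamma prior it is $O(\log n)$, so it can be paid $K$ times. For the inverse-Gamma prior it can be so large that $AVB$ stays bounded away from zero, and a proof that only bounds $AVB$ cannot succeed. However, subtracting $KJ^*/\lambda$ from the criterion does not change its minimizer. Subsection 5.3 shows that what remains still controls the risk. That argument is longer, and it is needed only for the part of the theorem that the proof in [5] does not establish.

## 5 Proofs

### 5.1 Proof of the result in Subsection 3.1

We use the Donsker–Varadhan formula $\log\int e^f d\Pi=\sup_Q\,[\int f\,dQ-\mathcal K(Q,\Pi)]$.

**Lemma 1** (Catoni [4]). *Let $\Pi$ be a law, fixed before sampling, on a family of $\{0,1\}$-valued losses indexed by $\omega$. Let $L(\omega)$ and $L_n(\omega)$ be their true and empirical means. Fix $b\in\mathbb R$. With probability at least $1-\epsilon$, for all $Q$,*
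$$(1-e^{-b})\int L\,dQ\le b\int L_n\,dQ+\frac{\mathcal K(Q,\Pi)+\log(1/\epsilon)}n .$$

*Proof.* Since $nL_n$ is binomial,
$$\mathbf Ee^{-bnL_n}=\big(1-(1-e^{-b})L\big)^n\le e^{-n(1-e^{-b})L}.$$
By Fubini's theorem and Markov's inequality, $\int e^{n(1-e^{-b})L-bnL_n}d\Pi\le1/\epsilon$ with probability at least $1-\epsilon$. Apply the Donsker–Varadhan formula. ∎

Taking a point mass at the loss of $M^B$ and $b=-\delta<0$ gives, with probability at least $1-\epsilon$,
$$\overline r_n\le\frac{e^\delta-1}{\delta}\,\overline R+\frac{\log(1/\epsilon)}{\delta n}.\tag{2}$$

*Proof of Proposition 1.* We have $\mathbf 1(yM_{ij}<0)\le(1-yM^0_{ij})_++|M_{ij}-M^0_{ij}|$. By independence,
$$\mathbb E_\rho|M_{ij}-M^0_{ij}|\le\sum_k\big(u_{ik}u_{jk}+|a_{ik}|u_{jk}+|a_{jk}|u_{ik}\big).$$
Apply Lemma 1 with $b=t$, $Q=\rho$ and the prior of Subsection 2.2. The last sum and the divergence give the two lines of (1). ∎

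### 5.2 Proofs of the results in Subsection 3.2

The constants in $O(\cdot)$ depend only on $t$ and $\pi^\gamma$. Put
$$\Delta=rm(\log n+\ell^2)+K\log n+\log(1/\epsilon).$$
If $n<m+K$, then $\Delta\ge m+K\log n\ge n/2$ and Theorem 1 is trivial. We therefore assume $n\ge m+K$. From now on, $M^0,\rho_k,a_{ik},v_{ik},u_{ik}$ refer to $\widetilde\rho_\lambda$.

**Lemma 2.** *For either prior,*
$$\lambda r_n^h(M^0)+\sum_k\big(J(\rho_k)-J^*\big)\le\min\big\{\lambda,\ 2\lambda\overline r_n+O(\Delta)\big\}.$$
*Moreover $J^*=O(m\log n)$, and $J^*=O(\log n)$ for the Gamma prior.*

*Proof.* Take means bounded by $B$ in absolute value and all variances equal to $n^{-2}$. Let $\mu$ be $\pi^\gamma$ conditioned on $[g,ge^{1/m}]$. Then (1) gives
$$J\le\frac32+2B+\frac m2\Big[\frac{B^2+n^{-2}}g+\log(gn^2)-1\Big]-\log\pi^\gamma\big([g,ge^{1/m}]\big).$$
For $g=1$, the interval has mass at least $c/m$, where $c>0$ depends only on $\pi^\gamma$. Hence $J=O(m(\log n+B^2))$.

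For $B=0$ and $g=n^{-2}$, the bracket vanishes. The Gamma prior gives the interval mass at least $cg^\alpha/m$, so then $J=O(\log n)$. This proves both bounds on $J^*$.

Setting the means to zero decreases $J$, so centered column laws approach $J^*$. Comparing $\widetilde\rho_\lambda$ with $K$ such columns gives the bound $\lambda$. For the other bound, replace $r$ of them by the laws above, with $g=1$, $B=\ell$ and means that factorize $M^B$. ∎

*Proof of Theorem 1 for the Gamma prior.* Combine Proposition 1, Lemma 2 and (2) with $\delta=t$. With probability at least $1-2\epsilon$,
$$(1-e^{-t})\int R\,d\widetilde\rho_\lambda\le2(e^t-1)\overline R+\frac{O(\Delta)+KJ^*}n .$$
Here $KJ^*=O(\Delta)$. After division by $1-e^{-t}$, the coefficient of $\overline R$ is $2e^t\le2(1+2t)$. ∎

For the inverse-Gamma prior, the same display proves the theorem with a constant that depends on $K$. Subsection 5.3 removes this dependence.

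*Proof of Corollary 1.* At $M=-M^B$, the margin assumption reads $1\le C(1-2\overline R)$. Thus $C\ge1$ and $t=s/C\le s$. Apply Theorem 1 and use $K\le rm$. ∎

### 5.3 Proof of Theorem 1 for the inverse-Gamma prior

We split $\sum_k(J(\rho_k)-J^*)$ into two nonnegative parts, $\lambda D$ and $S$. We then repeat the proof of Proposition 1 with another prior. The part $D$ pays for the fluctuations of $M$, and about $3S$ pays for the divergence.

Fix $\delta\in(0,1/4)$, to be chosen in terms of $t$. Put $N=(m+K)\log n\le\Delta$ and $\phi(x)=x-1-\log x\ge0$. In Steps 1–3 the sample is fixed. The symbols $\mathbb P$ and $\mathbb E$ refer to a draw $\Theta$ from $\widetilde\rho_\lambda$ and to auxiliary noise.

**Step 1: splitting the penalty.** Let $A=\beta+\frac12\sum_i(a_i^2+v_i)$. By the Donsker–Varadhan formula, the terms of (1) that involve $\mu$ have minimum
$$-\log\int\gamma^{-m/2}e^{-(A-\beta)/\gamma}\,\pi^\gamma(d\gamma).$$
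Up to additive constants, this equals $(\alpha+\frac m2)\log A$, and so does $\min_\gamma[A/\gamma+(\alpha+\frac m2)\log\gamma]$. Hence $\min_\mu J=\min_\gamma G$ up to a constant, where $w_i=v_i/\gamma$ and
$$G(a,v,\gamma)=\lambda P_n\big[u_iu_j+|a_i|u_j+|a_j|u_i\big]+\frac{|a|^2}{2\gamma}+\frac\beta\gamma+\alpha\log\gamma+\frac12\sum_i(w_i-\log w_i).$$

The function $G$ is coercive in $(a,\log w,\log\gamma)$. It attains its minimum at a point $(0,v^*,\gamma^*)$, and stars will denote values at this point. Differentiating in $\log v_i$ shows that $1-w_i^*$ is the contribution to $\lambda P_n[u^*u^*]$ of the observations involving index $i$. Differentiating also in $\log\gamma$, we obtain
$$w_i^*\le1,\qquad \lambda P_n[u_i^*u_j^*]=\frac12\sum_i(1-w_i^*)=\frac\beta{\gamma^*}-\alpha.\tag{3}$$

At $a=0$, $G$ is a linear function of $(\log v,\log\gamma)$ plus a sum of monomials $f$. Each monomial satisfies $f-f^*=f^*\phi(f/f^*)+f^*\log(f/f^*)$. The logarithmic terms and the increment of the linear function add up to the differential of $G$ at its minimum, which is zero.

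Let $\gamma_k$ be the minimizing $\gamma$ for the means and variances of $\rho_k$. The preceding identity gives
$$\sum_k\big(J(\rho_k)-J^*\big)=\lambda D+S,\tag{4}$$
where $D=P_nD_{ij}$ and
$$
\begin{aligned}
D_{ij}&=\sum_k\Big[|a_{ik}|u_{jk}+|a_{jk}|u_{ik}+u_i^*u_j^*\,\phi\Big(\frac{u_{ik}u_{jk}}{u_i^*u_j^*}\Big)\Big],\\
S&=\sum_{i,k}\Big[\frac{a_{ik}^2}{2\gamma_k}+\frac{w_i^*}2\,\phi\Big(\frac{v_{ik}}{\gamma_kw_i^*}\Big)\Big]+\frac\beta{\gamma^*}\sum_k\phi\Big(\frac{\gamma^*}{\gamma_k}\Big).
\end{aligned}
$$

We have $v_{ik}\le\gamma_k$, since otherwise lowering $v_{ik}$ to $\gamma_k$ would decrease $G$. Lemma 2 gives $S\le n$. Together with $\beta/\gamma^*\ge\alpha$ and $\gamma_k\ge\beta/(\alpha+m/2)$, this implies $|\log\gamma_k|=O(n)$.

Call an index $i\in I$ *heavy* if $w_i^*<1/3$, and *light* otherwise. By (3), the number $H$ of heavy indices is at most $3\beta/\gamma^*$. Put $q_k=\max\{1,\gamma_k/(e\gamma^*)\}$ and
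$$c_{ik}=\begin{cases}\mathcal K\big(\mathcal N(a_{ik},v_{ik}),\mathcal N(0,\gamma_kw_i^*)\big)&\text{if $i$ is light},\\[2pt] a_{ik}^2/(2\gamma_k)+\log q_k&\text{if $i$ is heavy}.\end{cases}$$
For light $i$, $c_{ik}$ is the corresponding bracket in $S$ divided by $w_i^*$. Also $\log q_k\le\phi(\gamma^*/\gamma_k)$. Therefore
$$\sum_{i,k}c_{ik}\le3S.\tag{5}$$

**Step 2: the empirical margin error.** Fix an entry $(i,j)$ and write $M_{ij}=M^0_{ij}+F_1+F_2$. Here $F_2$ is the sum of $(\Theta_{ik}-a_{ik})(\Theta_{jk}-a_{jk})$ over the $k$ such that $u_{ik}u_{jk}\le6u_i^*u_j^*$. Both $F_1$ and $F_2$ are centered.

Since $x\le2\phi(x)$ for $x\ge6$, we have $\mathbb E(\pm F_1)_+=\frac12\mathbb E|F_1|\le D_{ij}$. Moreover,
$$\mathbb EF_2^2\le36Kv_i^*v_j^*\le18\pi K\gamma^*u_i^*u_j^*,$$
and the sample average of the right side is $O(K/n)$ by (3).

If $yM_{ij}\le2\delta$, then $y(M^0_{ij}+F_1)\le3\delta$ or $|F_2|>\delta$. On the first event, the hinge loss of $M^0_{ij}+F_1$ is at least $1-3\delta$. The inequalities of Markov and Chebyshev give
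$$P_n\,\mathbb P(YM_X\le2\delta)\le\frac{r_n^h(M^0)+D}{1-3\delta}+O(K/n).\tag{6}$$

**Step 3: coding the matrix.** We construct a prior $\Pi$, independent of the sample, on messages that each determine a matrix $\widehat M$. We also construct a random message with law $Q$, coupled with $M$, such that
$$\mathcal K(Q,\Pi)\le(3+\delta)S+O(N)\tag{7}$$
and, for every entry $x$ and label $y$,
$$\mathbb P(yM_x<0)-\frac4n\le\mathbb P(y\widehat M_x\le\delta)\le\mathbb P(yM_x\le2\delta)+\frac4n+\mathbf 1_{\mathcal O}(x).\tag{8}$$
Here $\mathcal O$ is a set of omitted entries that contains $O(N)$ observations.

A message consists of a header, a Gaussian body and a list of signs. By the chain rule, $\mathcal K(Q,\Pi)$ is at most the sum of their expected costs. A discrete part costs minus the logarithm of its prior probability, and the body costs its divergence. Bits are uniform under $\Pi$.

The header uses $m+1$ bits to record the heavy set and which of the two cases below applies. It also records $O(m+K)$ positive *scales*. Under $\Pi$, given the header, the body has at most $mK\le n^2$ independent centered Gaussian coordinates. Each variance is a scale or a product of two scales.

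A scale $g$ is recorded as the integer $z=\lceil n^2\log g\rceil$, with prior probability proportional to $1/(1+z^2)$. This costs $O(\log(n+|\log g|))$. All the scales used below satisfy $\mathbb E|\log g|=O(n)$, so the header costs $O(N)$ by Jensen's inequality. Rounding increases each prior variance by a factor of at most $e^{2/n^2}$, which adds at most $1$ to the cost of the body. We may thus compute with unrounded scales.

Set $\tau=\delta^3/(64\log n)$ and $\gamma_0=\sqrt{\tau/(m+K)}$.

*Case 1: $e\gamma^*\le\gamma_0$.* Take $\mathcal O=\emptyset$, $d=m+K$ and $g_k=\max(\gamma_k,\gamma_0)$. The body is $\widehat\Theta=\Theta+\xi$. Here $\xi_{ik}=0$ for light $i$. For heavy $i$, $\xi_{ik}$ is an independent centered Gaussian variable of variance $(\gamma_0^2/g_k-v_{ik})_+$.

The prior variance is $\gamma_kw_i^*$ for a light coordinate and $g_k$ for a heavy one. A heavy coordinate of $\widehat\Theta$ has variance in $[\gamma_0^2/g_k,\,g_k]$, so it costs at most
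$$\frac{a_{ik}^2}{2g_k}+\log\frac{g_k}{\gamma_0}\le c_{ik}.$$
By (5), the body costs at most $3S$.

Set $\widehat M_{ij}=\sum_k\widehat\Theta_{ik}\widehat\Theta_{jk}$. Then
$$\widehat M_{ij}-M_{ij}=\langle Z_i,W_j\rangle+\langle Z_j,W_i\rangle,$$
where $Z_i=(\xi_{ik}\sqrt{g_k})_k$ for $i\in I$, $W_i=(\Theta_{ik}/\sqrt{g_k})_k$ for $i\in I_1$, and $W_j=(\widehat\Theta_{jk}/\sqrt{g_k})_k$ for $j\in I_2$.

*Case 2: $e\gamma^*>\gamma_0$.* Now $(\gamma^*)^{-2}=O(N)$. Let $\mathcal O$ be the set of entries with two light indices, and set $\widehat M=0$ there. On $\mathcal O$ we have $u_i^*u_j^*\ge2\gamma^*/(3\pi)$, so (3) gives
$$nP_n(\mathcal O)\le\frac{3\pi\beta}{2t(\gamma^*)^2}.\tag{9}$$
This is $O(N)$. There are at most $H^2=O(N)$ entries with two heavy indices, and their signs go into the list.

It remains to code the two mixed blocks. We condition on $(\Theta_{ik})_{i\text{ heavy},\,k\le K}$ and average the costs afterwards, as the convexity of $\mathcal K$ allows. Suppose that $I_1$ contains $d\ge1$ heavy indices; if it contains none, the first block is empty. For heavy $i\in I_1$ and light $j\in I_2$, write
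$$M_{ij}=(UV_j)_i,\qquad U=(\Theta_{ik}\sqrt{\gamma_k})_{i,k}\in\mathbb R^{d\times K},\qquad V_j=(\Theta_{jk}/\sqrt{\gamma_k})_k .$$
The singular value decomposition provides a matrix $T$ with $\min(d,K)$ orthonormal columns such that $U=UTT^\top$. The norms of the columns of $UT$ are the singular values $\sigma_p$ of $U$.

The body contains the vectors $W_j=T^\top V_j$ and the matrix $\widehat U=UT+Z$, where $Z$ has independent $\mathcal N(0,\tau/d)$ entries. The matrix $T$ is not sent. Set
$$\widehat M_{ij}=(\widehat UW_j)_i=M_{ij}+\langle Z_i,W_j\rangle .$$

The coordinates of $W_j$ have prior variance $w_j^*$. Applying $T^\top$ cannot increase a divergence, so $W_j$ costs at most $\sum_kc_{jk}$.

Column $p$ of $\widehat U$ has prior variance $(\tau+\sigma_p^2)/d$. By Hadamard's determinant inequality, $\widehat U$ costs
$$\frac d2\sum_p\log\Big(1+\frac{\sigma_p^2}\tau\Big)=\frac d2\log\det\Big(\mathrm{Id}+\frac{U^\top U}\tau\Big)\le\frac d2\sum_k\log\Big(1+\frac{|U_{\cdot k}|^2}\tau\Big).$$
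Let $A_k=\sum_ia_{ik}^2/\gamma_k$, the sum being over these $d$ indices. Then $\mathbb E|U_{\cdot k}|^2\le\gamma_k^2(A_k+d)$. This is $e^{O(n)}$, so the new scales satisfy the condition required for the header. Moreover,
$$1+\frac{\gamma_k^2(A_k+d)}\tau\le q_k^2\Big(1+\frac{A_k}d\Big)\Big(1+\frac{(e\gamma^*)^2d}\tau\Big).$$
By Jensen's inequality, the expected cost of $\widehat U$ is at most
$$\sum_k\Big[d\log q_k+\frac{A_k}2+\frac{(e\gamma^*d)^2}{2\tau}\Big].$$
The first two terms add up to the $c_{ik}$ of these $d$ indices. The third is $O(\log n)$ for each $k$, because $\gamma^*d\le3\beta$.

The other mixed block is coded in the same way and uses the remaining $c_{ik}$. By (5), the body costs at most $3S+O(N)$.

*The list of signs.* In both cases, the error at an entry decoded from the body is a sum of at most two terms $\langle Z_i,W_j\rangle$. These have the following properties, conditionally on the heavy coordinates in Case 2.

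- $Z_i$ is centered Gaussian, independent of $W_j$, with covariance at most $(\tau/d)\,\mathrm{Id}$.
- $W_j$ is Gaussian of dimension at most $d$, with covariance at most $\mathrm{Id}$ and $|\mathbb EW_j|^2\le\sum_ka_{jk}^2/\gamma_k$.
- $W_j$ occurs in the errors of at most $d$ entries.

Call $j$ *exceptional* if $|W_j|^2>8d/\delta$. This forces $|\mathbb EW_j|^2>2d/\delta$ or $|W_j-\mathbb EW_j|^2>2d$. The variable $|W_j-\mathbb EW_j|^2$ has mean at most $d$ and variance at most $2d$. Chebyshev's inequality therefore gives
$$d\,\mathbb P(j\text{ is exceptional})\le\frac\delta2|\mathbb EW_j|^2+2 .$$

The list names the exceptional indices with $m$ bits. It then gives $\operatorname{sign}(M_x)$ for each entry whose error involves an exceptional $W_j$. The expected number of these entries is at most $\delta S+2m$. This proves (7).

For each entry whose sign is listed, we set $\widehat M_x$ equal to that sign. As $M_x\ne0$ almost surely, we then have $y\widehat M_x\le\delta$ exactly when $yM_x<0$.

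Given a nonexceptional $W_j$, the variable $\langle Z_i,W_j\rangle$ is centered Gaussian with variance at most $8\tau/\delta$. Its absolute value exceeds $\delta/2$ with probability at most $2e^{-\delta^3/(64\tau)}=2/n$. So, for $x\notin\mathcal O$, the probability that $x$ is unlisted and $|\widehat M_x-M_x|>\delta$ is at most $4/n$. This proves (8) outside $\mathcal O$. On $\mathcal O$, the middle term of (8) equals $1$ and both inequalities hold.

**Step 4: conclusion.** Apply Lemma 1 to $\Pi$ and the loss $\mathbf 1(y\widehat M_x\le\delta)$, with $b=(3+\delta)t$. By (6), (7) and (8), with probability at least $1-\epsilon$,
$$(1-e^{-b})\int R\,d\widetilde\rho_\lambda\le\frac b{1-3\delta}\Big[r_n^h(M^0)+D+\frac S\lambda\Big]+O(\Delta/n).$$
By (4) and Lemma 2, the bracket is at most $2\overline r_n+O(\Delta/n)$. Using (2), we obtain with probability at least $1-2\epsilon$
$$\int R\,d\widetilde\rho_\lambda\le\frac{2b}{1-e^{-b}}\cdot\frac{e^\delta-1}{\delta(1-3\delta)}\,\overline R+O(\Delta/n).$$
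As $\delta\to0$, the coefficient of $\overline R$ tends to
$$2\Big(3t+\frac{3t}{e^{3t}-1}\Big)<2(1+3t).$$
Choosing $\delta$ small enough in terms of $t$ completes the proof. ∎

### 5.4 Proofs of the remarks

*Proof of Remark 1.* Take $m_1=m_2=1$ and $Y=1$. Fix $n$ and let $K\to\infty$. Comparison with centered columns gives $J(\rho_k)\le J^*+\lambda$ for all $k$. The columns thus have uniformly bounded divergence from a fixed law with a density. Their means are therefore bounded, and their variances are bounded away from $0$ and $\infty$.

Also $M^0\le1$, since otherwise shrinking the means would decrease $AVB$. Lyapunov's central limit theorem now gives $\liminf_K\int R\,d\widetilde\rho_\lambda\ge1/2$. But $\overline R=0$, and the right side of Corollary 1 is below $1/2$ when $n$ is large. ∎

*Proof of Remark 2.* Take $m_1=m_2=K$, the all-ones Bayes matrix, and a sample that contains each entry once, so that $n=K^2$. If $H\ge K/2$, then $\beta/\gamma^*\ge K/6$. Otherwise at least a quarter of the entries have two light indices. Then (9), which relies only on (3), shows that $1/\gamma^*$ is again at least a constant times $K$.

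By (3), $J^*\ge\beta/\gamma^*-\alpha$. Hence, for large $K$, every $\rho$ has $\sum_kJ(\rho_k)\ge cK^2$ for some $c>0$. The asserted bound is $O(K\log K)$. ∎
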